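\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\IR}{\widehat{I}_F}
\newcommand{\IX}{\widehat{I}_F^{\,\sharp}}
\newcommand{\cost}{\mathsf{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\allowdisplaybreaks

\begin{document}

\title{Fisher Information Cost of Exact Classical Simulation of Quantum Channels}
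\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A basic method of quantum metrology is to write a parametrized quantum channel as a mixture of fixed channels, so that a classical label carries all of the parameter dependence. In this paper, we determine how much Fisher information per use the label needs if many uses of a finite-dimensional channel, and their first derivatives at a point, are reproduced with zero error. The answer is single-letter for any number of parameters. It is expressed through an extension of the right logarithmic derivative (RLD) Fisher information value in which certain non-positive input operators are allowed. The extension equals the RLD value when the Choi operator has full rank, and otherwise it can be larger by an unbounded factor. For continuously differentiable families whose Choi operators have a common support, the same rates are achieved by mixtures that are exact on an entire compact parameter set. For one parameter, a classical catalyst brings the net cost of a single use arbitrarily close to the optimal rate, and $n$ uses incur an overhead $O(\sqrt n)$, an order that cannot be improved in general. As a consequence, the extension is the largest additive and monotone Fisher information of one-parameter channel families.
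\end{abstract}

\tableofcontents

\section{Introduction}

Quantum metrology asks how precisely the parameters of a physical process can be learned from $n$ uses of it. One of the simplest ways to limit this precision is classical simulation \cite{Mat10,DKG12}. If the process is a random choice among fixed channels, and only the probabilities depend on the parameters, then no experiment reveals more than the random label would. The Fisher information of the label thus gives a Cram\'er--Rao bound.

Another way is through the right logarithmic derivative (RLD) \cite{YL73,Hay11,KW20a}. Katariya and Wilde \cite{KW20b} introduced the RLD Fisher information value of a multiparameter channel family, proved a chain rule for it, and deduced that a catalyst cannot increase it. Their result limits how much Fisher information can be drawn from a channel. It is natural to reverse the direction and ask how much must be spent to build the channel. Is the RLD value the price of building it exactly? Does a catalyst remain useless in this direction?

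In this paper, we answer both questions for finite-dimensional channels. The asymptotic price of reproducing a channel and its first derivatives with zero error is governed by a new single-letter quantity, which we call the extended RLD Fisher information value (see Theorem~\ref{thm:main}). It is given by the formula of \cite{KW20b}, except that the input is required to be positive only on the support of the Choi operator. For full-rank channels it is therefore the RLD value itself. For other channels it can be arbitrarily many times larger, so that exact simulation is obstructed by inputs that no experiment can prepare. A catalyst does help: for one parameter, the amortized cost of one use equals the asymptotic price, and can be strictly below the cost of an isolated use (Theorem~\ref{thm:one} and Proposition~\ref{prop:sharp}).

The main difficulty is that no approximation is allowed, which rules out typical subspaces and Gaussian limits. We handle it with two constructions. For one parameter, we pass a real number from one use to the next by means of martingale couplings. For several parameters, we obtain the simulating channels as the Fourier transform of an operator-valued kernel, whose positivity we prove directly. If the family is continuously differentiable and its Choi support is constant, these local simulations can be combined into one that is exact on a whole compact parameter set. Finally, we evaluate the cost for the generalized amplitude damping channel and for a decay with an unknown branching ratio.

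\section{Classical Simulation}

All quantum systems $A$, $B$, $R$ below are finite-dimensional. Let $\{\cN^\theta_{A\to B}\}_\theta$ be a differentiable family of channels, with $\theta$ in an open subset of $\mathbb R^D$. Let $\Gamma^\theta_{RB}$ be the Choi operator, normalized so that $\Tr_B\Gamma^\theta=I_R$. An \emph{exact simulation} of $n$ uses on an open set of parameters is an identity
\begin{equation}\label{eq:exact}
(\cN^\theta)^{\otimes n}=\sum_x p_\theta(x)\,\mathcal M^x_{A^n\to B^n}
\end{equation}
on that set. Here $p_\theta$ is a differentiable family of distributions on a finite alphabet, and the channels $\mathcal M^x$ do not depend on $\theta$. The cost of the simulation is the Fisher information matrix $I_F(\theta;p)=\E[ZZ^T]$, where $Z=\nabla_\theta\ln p_\theta(x)$ is the score.

A simulation is \emph{sequential} if each $\mathcal M^x$ can be implemented in stages, with memory, so that $B_i$ is delivered before $A_{i+1}$ is received. It can then replace the channel in any adaptive strategy. We call an operator \emph{non-signaling} if it is a linear combination of products $Y_1\otimes\cdots\otimes Y_n$ with every $\Tr_{B_i}Y_i$ a multiple of $I_{R_i}$. A non-signaling Choi operator obeys the causality constraints of \cite{GW07,CDP09}, and so its channel has a sequential implementation. Our lower bounds hold for all simulations, and all of our constructions are sequential.

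For most of the paper we fix a point $\theta$ and write $\Gamma$ and $\partial_j\Gamma$ for the Choi operator and its derivatives there. Following Matsumoto \cite{Mat10}, a \emph{tangent simulation} retains only the value and the first derivatives of \eqref{eq:exact}. It is a random pair $(Z,C)$, with $Z\in\mathbb R^D$ square integrable and $C$ the Choi operator of a channel from $A^n$ to $B^n$, such that
\begin{equation}\label{eq:tangent}
\E[C]=\Gamma^{\otimes n},\qquad \E[Z_jC]=\partial_j(\Gamma^{\otimes n}).
\end{equation}
Taking a trace gives $\E[Z]=0$, and the cost is again $\E[ZZ^T]$. The mean of an integrable random vector is a convex combination of finitely many of its values \cite{Ric57}. So $(Z,C)$ can be restricted to finitely many values $(z_x,C_x)$, with probabilities $p(x)$, at the same cost. Then $Z$ is the score at $u=0$ of the family $p(x)(1+u\cdot z_x)$. For $D=1$, we denote the infimum of $\E[Z^2]$ over tangent simulations of $n$ uses by $\cost_n(\cN)$.

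For states, this problem is Matsumoto's reverse estimation \cite{Mat05}. He showed that the one-parameter cost is the RLD Fisher information, and he derived the many-copy multiparameter cost at a single point from the Holevo bound. He also showed that a one-copy simulation of full-rank states attains the RLD information everywhere only if all of the RLDs commute. For channels, he introduced $\cost_1$ and its parallel and adaptive regularizations \cite{Mat10}, and he treated classical channels under an approximate version of \eqref{eq:tangent} \cite{Mat10a,Mat10}. Ko\l ody\'nski and Demkowicz-Dobrza\'nski \cite{KD13} proved that a local simulation exists precisely when the RLD Fisher information of the channel is finite. To our knowledge, the exact regularized cost has not been determined for general channels, even for one parameter.

On the estimation side, the RLD bound has been sharpened \cite{KD13,ZJ21,AD22} and extended to processes without a definite causal order \cite{HW26}. Hayashi \cite{Hay26} recently characterized the one-parameter families for which estimation attains it, and showed that it can be arbitrarily loose even for full-rank qubit channels.

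\section{Right Logarithmic Derivative}

Let $\cH$ be the support of $\Gamma$ and $\Pi$ the projection onto it. Inverses are taken on $\cH$. The finiteness condition for the RLD Fisher information is
\begin{equation}\label{eq:finite}
\partial_j\Gamma=\Pi(\partial_j\Gamma)\Pi\qquad\forall j\in\{1,\dots,D\}.
\end{equation}
When it holds, we define, for a Hermitian operator $X$ on $R$,
\begin{equation}
F_{jk}\coloneqq\Tr_B[(\partial_j\Gamma)\Gamma^{-1}(\partial_k\Gamma)],\qquad
F(X)\coloneqq\sum_{j,k=1}^D\Tr[XF_{jk}]\,\ket j\!\bra k .
\end{equation}
If $X$ is the transpose of an input state, then $F(X)$ is the increment in the operator chain rule of \cite{KW20b}. As in that work, a weight matrix $W$ is a $D\times D$ positive semi-definite matrix of unit trace, possibly complex. The formula proved there for the RLD Fisher information value can be written as
\begin{equation}\label{eq:rld}
\IR(W;\cN)=\max_{X\geq0,\ \Tr X=1}\Tr[WF(X)].
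\end{equation}

\subsection{Extended RLD Fisher Information Value}

We call $X$ a \emph{virtual input} if
\begin{equation}\label{eq:virtual}
X=X^\dag,\qquad\Tr X=1,\qquad\Pi(X_R\otimes I_B)\Pi\geq0 .
\end{equation}
The extended RLD Fisher information value is
\begin{equation}\label{eq:ext}
\IX(W;\cN)\coloneqq\max_{X\text{ virtual input}}\Tr[WF(X)].
\end{equation}
For $D=1$ we omit $W$, and we set $\IX=+\infty$ if \eqref{eq:finite} fails.

It is convenient to work with operators on $\cH$. Define
\begin{equation}
L_j\coloneqq\Gamma^{-1/2}(\partial_j\Gamma)\Gamma^{-1/2},\qquad
\cT(Y)\coloneqq\Tr_B[\Gamma^{1/2}Y\Gamma^{1/2}].
\end{equation}
Each $L_j$ is Hermitian, $\cT$ is unital and completely positive, and
\begin{equation}
\cT(L_j)=0,\qquad\cT(L_jL_k)=F_{jk}.
\end{equation}
Let $\cK$ be the real space of Hermitian operators in the kernel of $\cT$, and let $\Omega$ be the compact set of density operators on $\cH$ that are orthogonal to $\cK$. The orthogonal complement of the kernel is the range of $\cT^\dag(X)=\Gamma^{1/2}(X\otimes I)\Gamma^{1/2}$, and $\cT^\dag$ preserves the trace. Hence $\Omega$ consists exactly of the operators $\omega=\cT^\dag(X)$ with $X$ a virtual input, and
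\begin{equation}
F(X)=F_\omega\coloneqq\sum_{j,k}\Tr[\omega L_jL_k]\,\ket j\!\bra k .
\end{equation}
In particular, the maximum in \eqref{eq:ext} is attained. Like the RLD value, it can be calculated by a semi-definite program.

\begin{proposition}\label{prop:sdp}
Suppose that \eqref{eq:finite} holds, and set $\Lambda_W\coloneqq\sum_{j,k}\bra kW\ket jL_jL_k$. Then
\begin{equation}\label{eq:sdp}
\IX(W;\cN)=\min\{\lambda:\ M\geq\Lambda_W,\ \cT(M)=\lambda I_R\}.
\end{equation}
This quantity is additive under tensor products of families that satisfy \eqref{eq:finite}. Furthermore, $\IX\geq\IR$, with equality if and only if $\IR\, I_R-\cT(\Lambda_W)=\Tr_BQ$ for some $Q\geq0$ supported on $\cH$. In particular, equality holds if $\Gamma$ has full rank.
\end{proposition}

\begin{proof}
We have $\IX=\max_{\omega\in\Omega}\Tr[\omega\Lambda_W]$. The dual program minimizes $\lambda$ subject to $\lambda I+Y\geq\Lambda_W$ and $Y\in\cK$, which is \eqref{eq:sdp} with $M=\lambda I+Y$. The feasible point $\omega=\Gamma/\Tr\Gamma$ is positive definite on $\cH$, so strong duality holds and the dual optimum is attained.

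For a tensor product, $L_j$ is replaced by $L_j\otimes I+I\otimes L_j'$. The kernel of $\cT\otimes\cT'$ contains $\cK\otimes I$, $I\otimes\cK'$, and every $L_j\otimes L'_k$. So a feasible $\omega$ has feasible marginals, and $F_\omega$ is the sum of their matrices. Conversely, a product of virtual inputs is a virtual input. This proves additivity.

Every state is a virtual input, and so $\IX\geq\IR$. The criterion for equality follows from \eqref{eq:sdp} with $Q=\Gamma^{1/2}(M-\Lambda_W)\Gamma^{1/2}$. If $\Pi=I$, then every virtual input is a state.
\end{proof}

Virtual inputs constrain exact simulations because the channels in a mixture cannot leave the support of their average.

\begin{proposition}\label{prop:converse}
If a tangent simulation of $n$ uses exists, then \eqref{eq:finite} holds, and its cost satisfies $\E[ZZ^T]\geq nF(X)$ for every virtual input $X$.
\end{proposition}

\begin{proof}
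Since $C\geq0$ and $\E[C]=\Gamma^{\otimes n}$, the operator $C$ is almost surely supported on $\cH^{\otimes n}$. So is $\partial_j(\Gamma^{\otimes n})$, and tracing out all copies but one gives \eqref{eq:finite}. In terms of $P\coloneqq(\Gamma^{-1/2})^{\otimes n}C(\Gamma^{-1/2})^{\otimes n}$, the definition of a tangent simulation is then equivalent to
\begin{equation}\label{eq:P}
P\geq0,\qquad\cT^{\otimes n}(P)=I,\qquad\E[P]=I,\qquad\E[Z_jP]=S_j\coloneqq\sum_{i=1}^nL_j^{(i)},
\end{equation}
where the superscript indicates the copy acted on. For $v\in\mathbb C^D$, write $Z_v=\sum_jv_jZ_j$ and $S_v=\sum_jv_jS_j$. Then
\begin{equation}\label{eq:Kv}
K_v\coloneqq\E[|Z_v|^2P]-S_v^\dag S_v=\E[(Z_v-S_v)^\dag P(Z_v-S_v)]\geq0 .
\end{equation}
Let $\omega=\cT^\dag(X)\geq0$. We have $\Tr[\omega^{\otimes n}P]=\Tr[X^{\otimes n}]=1$ and $\Tr[\omega L_j]=0$. Therefore
\begin{equation}\label{eq:Kv2}
0\leq\Tr[\omega^{\otimes n}K_v]=v^\dag\big(\E[ZZ^T]-nF_\omega\big)v,
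\end{equation}
which is the claim.
\end{proof}

\section{Amortized Simulation Cost}\label{sec:amortized}

In this section we take $D=1$. The amortized Fisher information of \cite{KW20a,KW20b} measures what one use of a channel adds to a catalyst. Its counterpart for simulation measures what one use removes from a catalyst:
\begin{equation}
\cost^{\mathcal A}(\cN)\coloneqq\inf_{p'}\big[\cost_1(\cN\otimes p')-I_F(\theta;p')\big].
\end{equation}
The infimum is over differentiable families of distributions on finite alphabets, regarded as channels with trivial input. That is, the simulator must supply one use of $\cN^\theta$ together with an independent sample from $p'_\theta$, and it is refunded the Fisher information of that sample.

\begin{theorem}\label{thm:one}
For a differentiable one-parameter channel family satisfying \eqref{eq:finite},
\begin{equation}
\cost^{\mathcal A}(\cN)=\IX(\cN),\qquad n\IX(\cN)\leq\cost_n(\cN)\leq n\IX(\cN)+O(\sqrt n).
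\end{equation}
The upper bound is achieved by a sequential simulation whose memory is one classical real number. If \eqref{eq:finite} fails, then $\cost_n(\cN)=+\infty$ for all $n$.
\end{theorem}

\begin{proof}
The last statement and the lower bound on $\cost_n$ follow from Proposition~\ref{prop:converse}. Together with additivity, that proposition also gives $\cost_1(\cN\otimes p')\geq\IX(\cN)+I_F(\theta;p')$, and so $\cost^{\mathcal A}\geq\IX$.

We now prove the upper bounds. If $\IX=0$, then $L=0$ and we may take $Z=0$. Otherwise, rescale $\theta$ so that $\IX=1$. By \eqref{eq:sdp}, there is $M\geq L^2$ with $\cT(M)=I$. Consider the Hermitian operator
\begin{equation}
\begin{bmatrix}L&\sqrt{M-L^2}\\ \sqrt{M-L^2}&0\end{bmatrix},
\end{equation}
whose square has upper left block $M$. For each eigenvalue $w$, let $E_w$ be the upper left block of the spectral projection, and set $\Gamma_w\coloneqq\Gamma^{1/2}E_w\Gamma^{1/2}\geq0$. Then
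\begin{equation}\label{eq:instrument}
\sum_w\Gamma_w=\Gamma,\qquad\sum_ww\,\Gamma_w=\partial\Gamma,\qquad\sum_w(w^2-1)\Tr_B\Gamma_w=0 .
\end{equation}

Choose $b\geq1$ that bounds every $|w|$. Lemma~\ref{lem:coupling} in Appendix~\ref{app:lemma} provides strictly positive densities $q_s$, for $s\geq s_0$, with mean zero and variance $s+c\sqrt s$. For $s\geq s_0+1$, the function
\begin{equation}\label{eq:qw}
q_s(z|w)\coloneqq q_s(z)-wq_s'(z)+\tfrac12(w^2-1)q_s''(z)
\end{equation}
is also a density, and there is a joint law $\pi_w$ of $Z\sim q_s(\cdot|w)$ and $Z'\sim q_{s-1}$ under which $\E[Z|Z']=Z'+w$.

One stage of the simulator works as follows. Holding a number $z$, it applies the instrument whose outcome $w$ has Choi operator
\begin{equation}
\frac{q_s(z|w)}{q_s(z)}\,\Gamma_w .
\end{equation}
These operators are positive, and by \eqref{eq:instrument} and \eqref{eq:qw} their partial traces sum to $I_R$. On obtaining $w$, the simulator replaces $z$ by a number $z'$ drawn from $\pi_w$ conditioned on $Z=z$, and it forgets $w$.

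Let $C_z(dz')$ be the Choi operator of this stage for the outcome $z'$. By construction, $q_s(z)\,dz\,C_z(dz')=\sum_w\pi_w(dz,dz')\Gamma_w$. Integrating over $z$, we obtain
\begin{align}
\int dz\,q_s(z)\,C_z(dz')&=\Gamma\,q_{s-1}(z')\,dz',\label{eq:step1}\\
\int dz\,z\,q_s(z)\,C_z(dz')&=\sum_w(z'+w)\Gamma_w\,q_{s-1}(z')\,dz'=(\partial\Gamma+z'\Gamma)\,q_{s-1}(z')\,dz'.\label{eq:step2}
\end{align}

Now draw $Z\sim q_{s_0+n}$ and run the stages $s=s_0+n,\dots,s_0+1$ in turn. By induction, the first $i$ stages together obey \eqref{eq:step1}--\eqref{eq:step2} with $\Gamma^{\otimes i}$, $\partial(\Gamma^{\otimes i})$, and $q_{s_0+n-i}$ on the right-hand side. Indeed, by the same two equations, a further stage with outcome $z''$ turns $\partial(\Gamma^{\otimes i})+z'\Gamma^{\otimes i}$ into
\begin{equation}
\partial(\Gamma^{\otimes i})\otimes\Gamma+\Gamma^{\otimes i}\otimes(\partial\Gamma+z''\Gamma)=\partial(\Gamma^{\otimes(i+1)})+z''\Gamma^{\otimes(i+1)}.
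\end{equation}
Discarding the final number, which has mean zero, gives \eqref{eq:tangent}. The cost is $s_0+n+c\sqrt{s_0+n}$.

For the amortized cost, run a single stage, partition $\mathbb R$ into finitely many intervals, and report the interval that contains $z'$. By \eqref{eq:step1}--\eqref{eq:step2}, this is a tangent simulation of $\cN\otimes p'$, where the score of $p'$ is the conditional mean of $Z'$ given the interval. For a fine enough partition, $I_F(\theta;p')$ is arbitrarily close to the variance of $q_{s-1}$. Hence $\cost^{\mathcal A}\leq1+c(\sqrt s-\sqrt{s-1})$, and we let $s\to\infty$.
\end{proof}

The order of the overhead cannot be improved, even for a full-rank classical channel. The same example shows that the simulation cost has no amortization collapse.

\begin{proposition}\label{prop:sharp}
Consider the binary classical channel that outputs $0$ with probability $(1+\theta)/2$ on input $0$, and with probability $(1+2\theta)/5$ on input $1$. At $\theta=0$,
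\begin{equation}
\cost^{\mathcal A}=\IX=\IR=1<\cost_1,\qquad\cost_n\geq n+\frac{\sqrt n}{4\sqrt e}-O(1).
\end{equation}
\end{proposition}

\begin{proof}
On input $0$, the score of the output is $\pm1$ with equal probability. On input $1$, it is $2$ or $-1/2$ with probabilities $1/5$ and $4/5$. Both scores have variance one, and so $\IX=\IR=1$. The second score has third moment $3/2$.

Given a tangent simulation, send the letter $a\in\{0,1\}$ into all $n$ inputs, and let $Y_a$ be the score of the measured output string. By \eqref{eq:tangent}, $Y_a$ is the conditional mean of $Z$ given that string. The functions $z^2/2\pm n\sin(z/\sqrt n)$ are convex, and so Jensen's inequality gives
\begin{equation}
\tfrac12(\E[Z^2]-n)\geq n\,\big|\E\sin(Z/\sqrt n)-\E\sin(Y_a/\sqrt n)\big| .
\end{equation}
We add these two inequalities and use the symmetry of $Y_0$ to get $\E[Z^2]-n\geq n|\E\sin(Y_1/\sqrt n)|$. The bound on $\cost_n$ follows because
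\begin{equation}
\E\big[e^{iY_1/\sqrt n}\big]=\exp\!\Big(-\frac12-\frac{i}{4\sqrt n}+O(1/n)\Big).
\end{equation}
Finally, independent repetition gives $\cost_n\leq n\cost_1$, which forces $\cost_1>1$.
\end{proof}

\begin{remark}
Matsumoto conjectured that the regularized cost of adaptive simulation equals $\cost_1$ \cite[Conjecture~9]{Mat10}. If a stage may overwrite the classical register, then Theorem~\ref{thm:one} and Proposition~\ref{prop:sharp} disprove the conjecture. If the register is read-only and there is no other memory, then the conjecture is true. In that case $C=C_1\otimes\cdots\otimes C_n$, and partial traces of \eqref{eq:tangent} give $\E[C_i]=\Gamma$, $\E[ZC_i]=\partial\Gamma$, and $\E[C_i\otimes C_l]=\Gamma\otimes\Gamma$ for $i\neq l$. So the spaces of random variables $\{\Tr[H(C_i-\Gamma)]:H=H^\dag\}$ are mutually orthogonal in $L^2$. The projection $Z_i$ of $Z$ onto the $i$th space makes $(Z_i,C_i)$ a tangent simulation of one use, and Bessel's inequality yields $\E[Z^2]\geq n\cost_1$.
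\end{remark}

\subsection{The Largest Additive Fisher Information}

Matsumoto observed that the regularized simulation cost is the largest additive and monotone Fisher information of channels \cite[Theorem~6]{Mat10}. We can now say what it is.

\begin{corollary}\label{cor:axioms}
Let $G$ be a $[0,\infty]$-valued function of one-parameter channel families that depends only on the channel and its derivative at the given point. Suppose that
\begin{enumerate}
\item $G$ does not increase under parameter-independent pre- and post-processing, connected by a memory;
\item $G$ is the Fisher information on classical distributions;
\item $G(\cN^{\otimes n})=nG(\cN)$.
\end{enumerate}
Then $G\leq\IX$, and $\IX$ itself has these properties. If $G$ also equals the RLD Fisher information on states, then $\IR\leq G\leq\IX$, and hence $G=\IR$ on every full-rank channel.
\end{corollary}

\begin{proof}
A tangent simulation is a parameter-independent processing of a classical family. So $nG(\cN)\leq\cost_n(\cN)$, and Theorem~\ref{thm:one} gives $G\leq\IX$. Applying a pre- and post-processing to each slot of a simulation of $\cN$ gives a simulation of the processed channel at the same cost. Hence $\IX=\lim_n\cost_n/n$ has the first property. The second is immediate, and the third follows from the same limit. For the last statement, preparing an input state is a pre-processing, and $\IR$ is the supremum of the RLD Fisher information of the resulting output states \cite{Hay11}.
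\end{proof}

\section{Single-letter Formula for Multiple Parameters}

For several parameters, a classical catalyst acting on one use at a time meets an obstruction, which is seen by an argument of Nagaoka \cite{Nag05}. Take $D=2$ and $n=1$ in \eqref{eq:Kv}. The positive operators $K_{(1,i)}$ and $K_{(1,-i)}$ differ by $-2i[L_1,L_2]$, and so \eqref{eq:Kv2} gives
\begin{equation}
\Tr\big[\E[ZZ^T]-F_\omega\big]\geq\big\Vert\omega^{1/2}[L_1,L_2]\omega^{1/2}\big\Vert_1 .
\end{equation}
Tensoring with a classical family does not change the right-hand side. We therefore need a collective construction.

We begin with a sufficient condition that has the form of a semi-definite constraint. After conjugation by $\Gamma^{1/2}$, the inequality in \eqref{eq:M} below is the Schur-complement constraint in the program of \cite{KW20b}. The use of shift operators to certify positivity of a kernel is a standard device from the theory of Hilbert function spaces \cite{AM02}.

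\begin{proposition}\label{prop:kernel}
Suppose that \eqref{eq:finite} holds, and let $J$ be a real symmetric $D\times D$ matrix. Suppose that there are operators $M_{jk}$ on $\cH$ with
\begin{equation}\label{eq:M}
\sum_{j,k}\ket j\!\bra k\otimes(M_{jk}-L_jL_k)\geq0,\qquad\cT(M_{jk})=J_{jk}I_R .
\end{equation}
Then $n$ uses have a tangent simulation of cost $nJ+O(n^{2/3})$. Its operator $P$ in \eqref{eq:P} lies in the $n$th tensor power of $\operatorname{span}\{I,L_j,M_{jk}\}$.
\end{proposition}

\begin{proof}
For $x,y\in\mathbb R^D$, write $L(y)=\sum_jy_jL_j$ and $M(x,y)=\sum_{j,k}x_jy_kM_{jk}$, and define
\begin{equation}
\Phi(x,y)\coloneqq I+iL(y-x)+M(x,y)-\tfrac12M(x,x)-\tfrac12M(y,y).
\end{equation}
By \eqref{eq:M}, we have $M_{jk}^\dag=M_{kj}$, and so $\Phi(x,y)^\dag=\Phi(y,x)$.

We first show that $\Phi$ is a Gram kernel up to terms of third order. Factor $M_{jk}-L_jL_k=G_j^\dag G_k$, with $G_k$ mapping $\cH$ to a finite-dimensional space $\cH'$. Set
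\begin{equation}
V(y)\coloneqq I+iL(y)-\tfrac12M(y,y),\qquad U(y)\coloneqq\begin{bmatrix}V(y)\\ \sum_ky_kG_k\end{bmatrix}.
\end{equation}
Multiplying out gives
\begin{equation}\label{eq:cubic}
\Phi(x,y)-U(x)^\dag U(y)=\tfrac i2M(x,x)L(y)-\tfrac i2L(x)M(y,y)-\tfrac14M(x,x)M(y,y).
\end{equation}
Near the origin $V$ is invertible. Let $\Delta(x,y)$ be the right-hand side of \eqref{eq:cubic}, multiplied by $(V(x)^\dag)^{-1}$ on the left and by $V(y)^{-1}$ on the right, and extended by zero to $\cH\oplus\cH'$. Then
\begin{equation}\label{eq:factor}
\Phi(x,y)=U(x)^\dag(I+\Delta(x,y))U(y),\qquad\Delta(x,y)^\dag=\Delta(y,x),
\end{equation}
and $\Delta$ is a convergent power series with no terms of degree below three.

For a power series $\Xi(x,y)=\sum_{\alpha,\beta}x^\alpha y^\beta\Xi_{\alpha\beta}$ in multi-index notation, let
\begin{equation}
\Vert\Xi\Vert_{(r)}\coloneqq\sum_{\alpha,\beta}r^{|\alpha|+|\beta|}\Vert\Xi_{\alpha\beta}\Vert_\infty .
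\end{equation}
This norm is submultiplicative under tensor products, and $\Vert\Delta\Vert_{(r)}=O(r^3)$ as $r\to0$. We take $r=r_0n^{-1/3}$, with the constant $r_0$ so small that \eqref{eq:factor} holds on the cube $(-r_0,r_0)^D$ and $\Vert\Delta\Vert_{(r)}\leq(\ln2)/n$ for all $n$. Then
\begin{equation}
(I+\Delta)^{\otimes n}=I+\Xi,\qquad\Vert\Xi\Vert_{(r)}\leq\Big(1+\frac{\ln2}n\Big)^n-1\leq1,\qquad\Xi_{\alpha\beta}^\dag=\Xi_{\beta\alpha}.
\end{equation}

Next we absorb $\Xi$ into a positive operator. For $y\in(-r,r)^D$, let $e(y)\in\ell^2(\mathbb N_0^D)$ be the vector with entries $(y/r)^\alpha$. The backward shifts $T_1,\dots,T_D$ are commuting contractions with $rT_je(y)=y_je(y)$. Hence
\begin{equation}
\widehat\Xi\coloneqq\sum_{\alpha,\beta}r^{|\alpha|+|\beta|}(T^\alpha)^\dag T^\beta\otimes\Xi_{\alpha\beta}
\end{equation}
is self-adjoint with norm at most one, and
\begin{equation}\label{eq:gram}
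\langle e(x),e(y)\rangle\,\Phi(x,y)^{\otimes n}=\big(e(x)\otimes U(x)^{\otimes n}\big)^\dag\,(I+\widehat\Xi)\,\big(e(y)\otimes U(y)^{\otimes n}\big).
\end{equation}
Fix a real, even, smooth, nonzero function $\chi$ with compact support in $(-1,1)^D$, and define
\begin{equation}
\varrho(x,y)\coloneqq r^{-D}\chi(x/r)\chi(y/r)\langle e(x),e(y)\rangle=\frac{r^{-D}\chi(x/r)\chi(y/r)}{\prod_j(1-x_jy_j/r^2)} .
\end{equation}
We normalize $\chi$ so that $\int\varrho(y,y)\,dy=1$, a condition that does not involve $r$. Now let
\begin{equation}
Q(z)\coloneqq(2\pi)^{-D}\iint e^{iz\cdot(x-y)}\varrho(x,y)\,\Phi(x,y)^{\otimes n}\,dx\,dy .
\end{equation}
By \eqref{eq:gram}, we have $Q(z)=\Psi(z)^\dag(I+\widehat\Xi)\Psi(z)\geq0$, where
\begin{equation}
\Psi(z)\coloneqq(2\pi r)^{-D/2}\int e^{-iz\cdot y}\chi(y/r)\,e(y)\otimes U(y)^{\otimes n}\,dy .
\end{equation}

It remains to compute moments. Substituting $x=\eta-\xi/2$ and $y=\eta+\xi/2$ shows that $Q$ is the Fourier transform of a smooth, compactly supported function of $\xi$. So $Q$ is a Schwartz function, and Fourier inversion gives
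\begin{multline}\label{eq:char}
\int e^{i\xi\cdot z}Q(z)\,dz=\int d\eta\ \varrho(\eta-\tfrac\xi2,\eta+\tfrac\xi2)\\
\times\Big(I+iL(\xi)+\tfrac12\big[M(\eta,\xi)-M(\xi,\eta)\big]-\tfrac12M(\xi,\xi)\Big)^{\otimes n}.
\end{multline}
The scalar weight is even in $\xi$ and, separately, in $\eta$. Setting $\xi=0$ gives $\int Q=I$. Differentiating once at $\xi=0$ gives $\int z_jQ(z)\,dz=S_j$, because the terms linear in $\eta$ integrate to zero.

Since $J$ is symmetric, $\cT$ maps the operator in parentheses to $(1-\frac12\xi^TJ\xi)I$. Consequently, $\cT^{\otimes n}(Q(z))=q(z)I$ for a probability density $q$, whose characteristic function is
\begin{equation}
g(\xi/r)\,\big(1-\tfrac12\xi^TJ\xi\big)^n .
\end{equation}
Here $g$ is a smooth even function that depends only on $\chi$, with $g(0)=1$. The matrix of second moments of $q$ is thus $nJ-r^{-2}\nabla^2g(0)=nJ+O(n^{2/3})$. If $q(z)=0$, then $\Tr[\Gamma^{\otimes n}Q(z)]=0$ and so $Q(z)=0$. We conclude that $Z\sim q$ and $P=Q(Z)/q(Z)$ satisfy \eqref{eq:P}.
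\end{proof}

Condition \eqref{eq:M} involves entangled vectors in $\mathbb C^D\otimes\cH$, whereas Proposition~\ref{prop:converse} involves only product states. We close this gap by passing to a block of uses, in the spirit of the symmetric-extension hierarchy of \cite{DPS04}. We need the quantum de Finetti theorem with an auxiliary system \cite[Section~II]{CKMR07}: if a state on $\mathbb C^D\otimes\cH^{\otimes m}$ is invariant under permutations of the copies of $\cH$, then its marginal on $\mathbb C^D\otimes\cH^{\otimes2}$ is within trace distance $\varepsilon_m$ of a mixture of states $\tau\otimes\omega\otimes\omega$, where $\varepsilon_m\to0$ depends only on $m$ and the dimensions.

\begin{proposition}\label{prop:block}
Suppose that \eqref{eq:finite} holds, and let $J$ be real symmetric with $J>F_\omega$ for all $\omega\in\Omega$. Then for some $m$, the family $\cN^{\otimes m}$ satisfies \eqref{eq:M} with $mJ$ in place of $J$, and with every $M_{jk}$ in the $m$th tensor power of $\cT^{-1}(\mathbb CI)$.
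\end{proposition}

\begin{proof}
Let $\{Y_a\}_a$ be a basis of $\cK$. Consider the compact set of pairs $(\tau,\omega)$ of arbitrary states on $\mathbb C^D$ and $\cH$. The continuous function $\Tr[\tau(J-F_\omega)]$ is strictly positive wherever $\sum_a(\Tr[\omega Y_a])^2$ vanishes. By compactness, there are $c,\delta>0$ such that
\begin{equation}
\Tr[\tau(J-F_\omega)]+c\sum_a(\Tr[\omega Y_a])^2\geq\delta
\end{equation}
for all pairs. The left-hand side is the expectation, in the state $\tau\otimes\omega\otimes\omega$, of
\begin{equation}
H\coloneqq J\otimes I\otimes I-\sum_{j,k}\ket j\!\bra k\otimes L_jL_k\otimes I+c\sum_aI\otimes Y_a\otimes Y_a .
\end{equation}
Let $H_m$ be the average of $H$ over all ordered pairs of distinct copies in $\mathbb C^D\otimes\cH^{\otimes m}$. It commutes with permutations, and so its least eigenvalue is attained by a permutation-invariant mixed state. By the de Finetti theorem, this eigenvalue is at least $\delta-2\varepsilon_m\Vert H\Vert_\infty$. Thus $H_m\geq0$ for large $m$.

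For the family $\cN^{\otimes m}$, the operator $L_j$ is replaced by $S_j=\sum_{i=1}^mL_j^{(i)}$. We set
\begin{align}
M_{jk}&\coloneqq S_jS_k+m\bra jH_m\ket k\\
&=mJ_{jk}I+\sum_{i\neq l}\Big(L_j^{(i)}L_k^{(l)}+\frac{c\,\delta_{jk}}{m-1}\sum_aY_a^{(i)}Y_a^{(l)}\Big).
\end{align}
The first line gives the inequality in \eqref{eq:M}. The second gives the remaining claims, because $\cT$ annihilates every $L_j$ and $Y_a$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\{\cN^\theta\}_\theta$ be a differentiable family of finite-dimensional channels with $D$ parameters.
\begin{enumerate}
\item[(a)] Fix a point $\theta$ and a real symmetric matrix $J$. There exist tangent simulations of $n$ uses with cost at most $n(J+\varepsilon I)$, for every $\varepsilon>0$ and all sufficiently large $n$, if and only if \eqref{eq:finite} holds and
\begin{equation}\label{eq:region}
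\Tr[WJ]\geq\IX(W;\cN)\quad\text{for every complex weight matrix }W.
\end{equation}
\item[(b)] Suppose that the family is continuously differentiable and that the support of $\Gamma^\theta$ does not depend on $\theta$. Let $\Theta$ be a compact set of parameters, and let $J(\theta)$ be a continuous real symmetric matrix function satisfying \eqref{eq:region} at each $\theta\in\Theta$. Then for every $\varepsilon>0$ and all sufficiently large $n$, there is an exact simulation \eqref{eq:exact} on a neighborhood of $\Theta$ with
\begin{equation}
I_F(\theta;p)\leq n(J(\theta)+\varepsilon I)\qquad\forall\theta\in\Theta.
\end{equation}
\end{enumerate}
In both parts the simulating channels can be taken to be non-signaling. For full-rank Choi operators, $\IX$ in \eqref{eq:region} is the RLD Fisher information value $\IR$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:region} says that $J\geq F_\omega$ for all $\omega\in\Omega$. Its necessity in (a) is therefore Proposition~\ref{prop:converse}. For sufficiency, apply Proposition~\ref{prop:block} to $J+\frac\varepsilon2I$, and then apply Proposition~\ref{prop:kernel} to $\lceil n/m\rceil$ uses of $\cN^{\otimes m}$. Surplus slots are removed by feeding them a fixed state and discarding their outputs. The cost is $n(J+\frac\varepsilon2I)+O(n^{2/3})$. Since $P$ lies in a tensor power of $\cT^{-1}(\mathbb CI)$, the Choi operators are non-signaling.

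For (b), we first make a simulation exact near a given point $\theta_0\in\Theta$. A constant support implies \eqref{eq:finite}. So by (a), there are a block length $m$ and a finite non-signaling tangent simulation $(p(x),z_x,C_x)$ at $\theta_0$, with all $p(x)>0$, whose cost is strictly less than $m(J(\theta_0)+\frac\varepsilon2I)$.

Let $\mathcal V$ be the affine space of non-signaling Hermitian operators $C$ that are supported on $\cH^{\otimes m}$ and satisfy $\Tr_{B^m}C=I$. It contains every $C_x$ and every $(\Gamma^\theta)^{\otimes m}$. The operator $\Gamma^{\otimes m}$ at $\theta_0$ is positive definite on $\cH^{\otimes m}$. It is therefore the average of finitely many Choi operators that affinely span $\mathcal V$. We add these to the simulation, with total probability $\delta$ and score zero, while multiplying the old probabilities by $1-\delta$ and dividing the old scores by $1-\delta$. This preserves \eqref{eq:tangent} and, for small $\delta>0$, the strict bound on the cost.

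Now the map $f\mapsto\sum_xf(x)C_x$ takes the real vectors with $\sum_xf(x)=0$ onto the space of directions of $\mathcal V$. Let $\mathcal R$ be a linear right inverse. With $u=\theta-\theta_0$, define
\begin{equation}
p_\theta(x)\coloneqq p(x)(1+u\cdot z_x)+\mathcal R\Big[(\Gamma^\theta)^{\otimes m}-\Gamma^{\otimes m}-\sum_ju_j\partial_j(\Gamma^{\otimes m})\Big](x).
\end{equation}
Then $\sum_xp_\theta(x)=1$ and $\sum_xp_\theta(x)C_x=(\Gamma^\theta)^{\otimes m}$. The correction term is continuously differentiable, and it vanishes at $\theta_0$ along with its derivatives. So on an open neighborhood of $\theta_0$, the vector $p_\theta$ is a strictly positive distribution, and its Fisher information is at most $m(J(\theta)+\frac\varepsilon2I)$ at the points of $\Theta$.

Finally, cover $\Theta$ by finitely many such neighborhoods $O_a$, with block lengths $m_a$ and families $p^a_\theta$. Choose smooth functions $\chi_a$ with compact support in $O_a$ such that $\sum_a\chi_a^2=1$ near $\Theta$. Draw an index $a$ with probability $\chi_a(\theta)^2$, and then simulate $\lceil n/m_a\rceil$ blocks using independent samples from $p_\theta^a$. This simulation is exact near $\Theta$. Its Fisher information is at most
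\begin{equation}
\sum_a4\nabla\chi_a(\nabla\chi_a)^T+\sum_a\chi_a^2\,\lceil n/m_a\rceil\,I_F(\theta;p^a)\leq n\big(J(\theta)+\tfrac\varepsilon2I\big)+O(1),
\end{equation}
uniformly on $\Theta$, because the cover does not depend on $n$. This proves (b). The statement about full rank is part of Proposition~\ref{prop:sdp}.
\end{proof}

An exact simulation is a tangent simulation at each point, and so condition \eqref{eq:region} is also necessary in part (b). The theorem explains the role of the complex weight matrices allowed in \cite{KW20b}: real weights test only the real part of $F(X)$, whereas the cost must dominate the whole matrix. For families of states, part (b) shows that the commutativity required in \cite{Mat05} for a globally optimal one-copy simulation is not needed to reach the pointwise optimal rates with many copies.

\section{Evaluating the Cost for Two Damping Channels}

We first take the example of \cite{KW20b}, the generalized amplitude damping channel with unknown loss $\gamma\in(0,1)$ and noise $N\in(0,1)$. With $\bar N\coloneqq1-N$, its Choi operator is
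\begin{equation}
\Gamma=\begin{bmatrix}1-\gamma N&0&0&\sqrt{1-\gamma}\\0&\gamma N&0&0\\0&0&\gamma\bar N&0\\ \sqrt{1-\gamma}&0&0&1-\gamma\bar N\end{bmatrix},
\end{equation}
which has full rank. The operators $F_{jk}$ are calculated in \cite{KW20b}. The operator $F_{\gamma\gamma}$ is diagonal and the other three are multiples of the identity. So the matrices $F(X)$, with $X$ a state, have a largest element, namely
\begin{equation}
J^\star(\gamma,N)=\begin{bmatrix}\dfrac{1-\gamma\min\{N,\bar N\}}{4\gamma^2(1-\gamma)N\bar N}-\dfrac1{\gamma^2}&\dfrac{2N-1}{2\gamma N\bar N}\\[3mm]\dfrac{2N-1}{2\gamma N\bar N}&\dfrac1{N\bar N}\end{bmatrix}.
\end{equation}
It follows that $\IR(W;\cN)=\Tr[WJ^\star]$ for every $W$, and that \eqref{eq:region} reduces to $J\geq J^\star$. By Theorem~\ref{thm:main}(b), on each compact subset of $(0,1)^2$, one sequence of exact simulations asymptotically attains the RLD value for all weight matrices and all parameter values at once. The RLD curves plotted in \cite{KW20b}, which are only bounds for estimation, thus give the optimal rates for exact simulation.

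Our second example separates $\IX$ from $\IR$. A qubit has levels $\ket g$ and $\ket e$. With a known probability $\gamma\in(0,1)$, the level $\ket e$ decays to one of two further levels $\ket\pm$. The branching probabilities are $(1\pm\theta)/2$, with $\theta\in(-1,1)$ unknown. The Choi operator is
\begin{equation}
\Gamma^\theta=\ket\phi\!\bra\phi+\gamma\sum_\pm\frac{1\pm\theta}2\ket{e,\pm}\!\bra{e,\pm},\qquad\ket\phi\coloneqq\ket{g,g}+\sqrt{1-\gamma}\,\ket{e,e}.
\end{equation}
With $X_{ee}\coloneqq\bra eX\ket e$, we find $F(X)=\gamma X_{ee}/(1-\theta^2)$. If $\Tr X=1$, then the matrix of $X\otimes I$ on the three vectors $\ket\phi$, $\ket{e,+}$, $\ket{e,-}$ is diagonal, with entries $1-\gamma X_{ee}$, $X_{ee}$, $X_{ee}$. So $X$ is a virtual input precisely when $0\leq X_{ee}\leq1/\gamma$, while a state has $X_{ee}\leq1$. We conclude that
\begin{equation}
\IR(\cN)=\frac\gamma{1-\theta^2},\qquad\IX(\cN)=\frac1{1-\theta^2}.
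\end{equation}
The ratio $1/\gamma$ is unbounded at fixed dimension. Tossing one coin of bias $\theta$ for every use, to select the branch, is an exact simulation. Proposition~\ref{prop:converse} shows that nothing cheaper exists, and so $\cost_n=n/(1-\theta^2)$ for all $n$.

This example shows how zero error differs from small error. A simulator that holds $(\gamma+\delta)n$ coins, and consumes one at each decay, runs out with a probability that is exponentially small in $n$, for any fixed $\delta>0$. To remove that failure probability altogether, it must pay for all $n$ coins. The example also shows that the rate is discontinuous in the channel. If the output is subjected to depolarizing noise of any positive strength, then the Choi operator has full rank. By Theorem~\ref{thm:one} and data processing for $\IR$, the rate then drops to at most $\gamma/(1-\theta^2)$.

\section{Summary and Conclusion}

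In this paper, we found a single-letter description of the classical Fisher information needed to reproduce many uses of a finite-dimensional channel, and their first derivatives, with zero error. For full-rank channels, the RLD Fisher information values with complex weights form a complete set of constraints. In general they must be extended to virtual inputs. For continuously differentiable families with a constant Choi support, the same rates suffice for simulation on a whole compact parameter set. For one parameter, we also determined the amortized cost and the optimal general order $\sqrt n$ of the overhead, and we evaluated the largest additive and monotone Fisher information of channels.

Two questions remain open. For several parameters, we have shown only that the overhead is $o(n)$, and $O(n^{2/3})$ when \eqref{eq:M} holds, and we do not know its true order. We have also not treated simulation on parameter sets across which the rank of the Choi operator changes.

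\appendix

\section{Technical Lemma}\label{app:lemma}

We use Strassen's theorem \cite{Str65} in the form familiar from potential-theoretic embeddings \cite{CW76}. Suppose that $Z$ and $Y$ are integrable real random variables with equal means, and that $\E|t-Z|\geq\E|t-Y|$ for all $t\in\mathbb R$. Then their laws have a coupling under which $\E[Z|Y]=Y$.

\begin{lemma}\label{lem:coupling}
For every $b\geq1$, there are constants $s_0,c>0$ and smooth, strictly positive probability densities $q_s$ on $\mathbb R$, for $s\geq s_0$, with mean zero and variance $s+c\sqrt s$, such that the following holds. For $s\geq s_0+1$ and $|w|\leq b$, the function $q_s(\cdot|w)$ in \eqref{eq:qw} is a probability density, and $Z\sim q_s(\cdot|w)$ and $Z'\sim q_{s-1}$ can be coupled so that $\E[Z|Z']=Z'+w$.
\end{lemma}

\begin{proof}
We perturb a Gaussian by a term with heavy tails. Let $\varphi$ be the standard normal density, let $h(y)\coloneqq1/(3+y^2)$, and write $y=t/\sqrt s$ throughout. For a constant $a>0$ chosen below, define
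\begin{equation}
u\coloneqq u_1+au_2,\qquad u_1(s,t)\coloneqq\int|t-\sqrt s\,z|\,\varphi(z)\,dz,\qquad u_2(s,t)\coloneqq h(y),
\end{equation}
and
\begin{equation}
q_s(t)\coloneqq\tfrac12\partial_t^2u(s,t)=\frac{\varphi(y)}{\sqrt s}+\frac{a\,h''(y)}{2s}.
\end{equation}
Integration by parts shows that $q_s$ has integral one, mean zero, and second moment $s+a\sqrt s\int h$, and that $\int|t-z|\,q_s(z)\,dz=u(s,t)$. In the same way, $q_s(\cdot|w)$ has integral one and mean $w$, and
\begin{equation}
u_w(s,t)\coloneqq\int|t-z|\,q_s(z|w)\,dz=u-w\,\partial_tu+\tfrac12(w^2-1)\,\partial_t^2u .
\end{equation}
By Strassen's theorem with $Y=Z'+w$, it suffices to prove two facts for all large $s$, uniformly in $t\in\mathbb R$ and $|w|\leq b$:
\begin{equation}\label{eq:two}
u_w(s,t)\geq u(s-1,t-w),\qquad q_s(t|w)>0 .
\end{equation}
Positivity of $q_s$ then follows, because it is the average of $q_s(\cdot|1)$ and $q_s(\cdot|-1)$.

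For the first fact, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
u_w(s,t)-u(s-1,t-w)=\big(\partial_s-\tfrac12\partial_t^2\big)u+\mathrm{Rem}.
\end{equation}
Here $|\mathrm{Rem}|$ is at most $b^3$ times the sum of the suprema of $|\partial_t^3u|$, $|\partial_s\partial_tu|$, and $|\partial_s^2u|$ on the rectangle $[s-1,s]\times[t-b,t+b]$. The function $u_1$ solves the heat equation, while
\begin{equation}
\big(\partial_s-\tfrac12\partial_t^2\big)u_2=-\frac{yh'(y)+h''(y)}{2s}=\frac{y^4+3}{s(3+y^2)^3}\geq\frac{h(y)}{4s}.
\end{equation}
The last inequality is equivalent to $3(y^2-1)^2\geq0$.

For $u_1$, the three derivatives in the remainder are $2s^{-1}\varphi'$, $s^{-1}\varphi'$, and $\frac12s^{-3/2}\varphi''$, which are all $O(s^{-1}h(y))$. For $u_2$, they are $s^{-3/2}h'''$, $-\frac12s^{-3/2}(yh')'$, and $\frac14s^{-2}(3yh'+y^2h'')$, which are all $O(s^{-3/2}h(y))$. For $s\geq2$, the function $\ln h(t/\sqrt s)$ has bounded first derivatives on the rectangle, and so $h$ varies there by a factor that depends only on $b$. Hence there is a constant $c_b>0$, independent of $a$, such that \eqref{eq:taylor} is at least
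\begin{equation}
\frac{h(y)}s\Big(\frac a4-c_b-\frac{a\,c_b}{\sqrt s}\Big).
\end{equation}
We take $a=8c_b$, which makes this nonnegative for $s\geq\max\{2,64c_b^2\}$.

For the second fact, we have
\begin{multline}
q_s(t|w)=\frac{\varphi(y)}{\sqrt s}\Big[1+\frac{wy}{\sqrt s}+\frac{(w^2-1)(y^2-1)}{2s}\Big]\\
+\frac a{2s}\Big[h''(y)-\frac{w}{\sqrt s}h'''(y)+\frac{w^2-1}{2s}h''''(y)\Big].
\end{multline}
Let $s$ be large. The first bracket is at least $1/2$ for $|y|\leq s^{1/4}$. The second bracket is bounded everywhere. For $|y|\geq2$ it is at least $h''(y)/2>0$, because $h''(y)=6(y^2-1)/(3+y^2)^3$ and the ratios $h'''/h''$ and $h''''/h''$ are bounded there.

Three ranges of $y$ now cover the line. For $|y|\leq2$, the first term is at least a constant times $s^{-1/2}$, and it dominates the second, which is $O(1/s)$. For $2\leq|y|\leq s^{1/4}$, both terms are positive. For $|y|\geq s^{1/4}$, the second term is at least a constant times $s^{-1}y^{-4}\geq y^{-8}$, and it dominates the first, which is $O(y^2\varphi(y))$ in absolute value. This establishes \eqref{eq:two}, and the lemma follows with $c=a\int h=\pi a/\sqrt3$.
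\end{proof}

\end{document}
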